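# Locally private multicalibration with polynomially many users needs polynomially many rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that post-process a classifier for *multicalibration* return to the data many times. We ask whether this is necessary when individuals privatize their own records. If only labels are protected, one round of interaction suffices. We prove that if features are also protected, then for constant $\epsilon$, every $\epsilon$-locally private protocol with $\mathrm{poly}(d,1/\alpha)$ users needs $\alpha^{-\Omega(1)}$ rounds to reach error $\alpha$ on $d$ groups. With $d^k$ users, for fixed $k$ and $d\ge1/\alpha$, it needs $\alpha^{-\Omega(1/k)}$ rounds. This holds for fully interactive protocols and for statistical query algorithms, even when the groups are independent attributes with a known distribution.

For such groups the exponent must decay with $k$: we achieve $\alpha^{-O(1/\sqrt k)}$ rounds with $d^k$ users times a factor exponential in $\mathrm{poly}(1/\alpha)$. For arbitrary groups and polynomially many users, we reduce the number of rounds from $O(\alpha^{-2})$ to $\tilde O(\alpha^{-1})$ for error on score intervals, and to $\tilde O(\alpha^{-3/2})$ for expected calibration error. Predictors may be randomized throughout.

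## 1 Introduction

A predictor is *multicalibrated* if its scores can be trusted on every group in a given collection [10]. The standard way to obtain one is a loop: ask an oracle where the predictor is biased, correct it, and ask again. Each question concerns both the outcomes and the group memberships of the people in the training set.

Fishman, Mugunthan and Tanzer [7] study how to make this loop private. They point out that the oracle of [10] protects labels but leaves features exposed. They then propose two remedies. One keeps the loop and adds noise to the oracle, and they argue that about $1/\alpha$ updates reach error $\alpha$. The other perturbs the records once and runs the loop on the result.

Perturbation is most valuable when each person can apply it without trusting a curator. This is *local* privacy. In that model every return to the data is another round of communication with the population. We therefore ask how much of the loop can be removed, and whether the answer depends on protecting the features. Our contributions are these:

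- **The loop cannot be removed (Theorem 1).** Under pure local privacy with constant $\epsilon$ and polynomially many users, multicalibration needs polynomially many rounds. Polylogarithmically many rounds require $d^{\Omega(\sqrt{\log(1/\alpha)})}$ users when $d\ge1/\alpha$. Protecting labels alone takes one round.
- **The tradeoff has the right form for independent groups (Theorem 2).** When the attributes follow a known product distribution, the power of $d$ needed for $\alpha^{-\delta}$ rounds lies between $\Omega(1/\delta)$ and $O(1/\delta^2)$. The upper bound carries a factor exponential in $\mathrm{poly}(1/\alpha)$.
- **The loop can always be shortened (Theorem 3).** For any finite collection of groups, $\tilde O(1/\alpha)$ rounds and polynomially many users give a randomized predictor with error $\alpha$ on every score interval.

Section 2 gives definitions and earlier work. Section 3 proves the three theorems. Section 4 compares them, and Section 5 concludes.

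## 2 Background and Related Work

We draw on work in privacy, in fairness, and in their intersection.

### 2.1 Privacy

There are $n$ users with independent records $(x,y)$ from a distribution $\mathcal D$, where $y\in\{0,1\}$.

**Definition 1.** ***Local privacy*** [12, 15]. In each of $R$ rounds, an analyst who has seen all earlier messages assigns each user a randomized map from records to a countable set of messages. The users answer simultaneously. The protocol is *$\epsilon$-locally private* if changing one record changes the probability of any set of transcripts by a factor of at most $e^\epsilon$. Transcripts include the analyst's coins. The protocol is *label private* if this is required only when a label changes.

A user may speak in every round, so these protocols are *fully interactive*.

**Definition 2.** ***Statistical queries*** [16]. Given a function $\phi(x,y)\in[-1,1]$, an oracle of tolerance $\tau$ returns $\mathcal D(\phi)=\mathbb E_{\mathcal D}\,\phi$ to within $\tau$. An $R$-round algorithm submits its queries in $R$ batches and must succeed for every valid oracle.

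For $\epsilon\le1$, an algorithm with $q$ queries yields an $\epsilon$-locally private protocol with the same number of rounds, $O(q\log(2q)/(\tau\epsilon)^2)$ users, and failure probability at most $0.1$ [15]. Each query is answered by fresh users with randomized response. Fully interactive protocols can be stronger than statistical queries [13], so we treat them directly.

Daniely and Feldman [6] and Dagan and Feldman [5] prove exponential lower bounds for learning in *one* round. The latter leave lower bounds for several rounds open. Joseph, Mao and Roth [13] separate consecutive numbers of rounds using pointer chasing. Kornowski and Shamir [17] prove polynomial iteration bounds for matrix games accessed through matrix-vector products.

### 2.2 Fairness

A *predictor* assigns to each $x$ a possibly random score $p(x)\in[0,1]$ with finitely many values. We identify a group with its indicator function.

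**Definition 3.** ***Multicalibration error.*** For a collection $C$ of groups, with $I$ ranging over intervals,

$$\mathrm{mc}(p)=\max_{c\in C,\ I}\big|\mathbb E[c(x)\mathbf 1(p\in I)(y-p)]\big|,\qquad \mathrm{ece}(p)=\max_{c\in C}\sum_v\big|\mathbb E[c(x)\mathbf 1(p=v)(y-v)]\big|.$$

We have $\mathrm{mc}\le\mathrm{ece}$, and $\alpha$-multicalibration in the sense of [7, 10] implies $\mathrm{ece}\le2\alpha$. Our lower bound is for $\mathrm{mc}$, so it covers all three notions. On the domain $\{0,1\}^d$, let $C_d$ consist of the whole population and the $d$ groups $\{x_j=1\}$.

The optimal non-private sample size for $\mathrm{ece}$ is $\tilde\Theta(\alpha^{-3})$ for polynomially many groups [3]. The standard boosting and game-based analyses use $\alpha^{-2}$ or more rounds [9, 10].

### 2.3 Privacy $\cap$ Fairness

Private learning has been studied under equalized odds [11], equal opportunity [4] and multicalibration [7], with a trusted curator. We know of no published lower bound for multicalibration against locally private protocols with many rounds.

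## 3 Our Approach

We treat the oracle of [7, 10] as a statistical query oracle and count batches of queries. Notation introduced in each subsection is local to it. We write $x^S=\prod_{j\in S}x_j$.

### 3.1 A Lower Bound on Interaction

**Theorem 1.** *Let $k,R\ge1$ be integers, and suppose*

$$\alpha\le\big(80k\,4^k(R+1)^2\big)^{-(4k+2)},\qquad d\ge1/\alpha.$$

*There are a product distribution $P$ on $\{0,1\}^d$ and a random $\mathcal D$ with feature distribution $P$ such that each of the following achieves $\mathrm{mc}\le\alpha$ on $C_d$ with probability at most $1/50$, even if it knows $P$:*

*(a) any $R$-round algorithm making $q$ queries of tolerance $\tau$ to a suitable valid oracle, if $q/\tau\le d^k$;*

*(b) any $R$-round $\epsilon$-locally private protocol with $n$ users, if $nRe^{2\epsilon}\le d^k$.*

We hide a chain of blocks of rare attributes. Each link of the chain biases the label, but adjacent links cancel in low-degree statistics. A round therefore reveals only one new block. Calibration nevertheless forces the predictor to find the last block.

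Telescoping chains are familiar in oracle complexity [17]. So are hiding by Parseval's identity [2], moment matching [5], and functions learned layer by layer [1]. What we add is a link that hides from all low-degree queries and that calibration cannot bypass.

**The instance.** Put

$$b=2k,\quad m=R+1,\quad L=mb,\quad M=m2^b,\quad \rho=\frac1{40LM},\quad \gamma=\rho^{2b+1}.$$

The hypotheses give $\alpha\le\gamma\rho$ and $d\ge\rho^{-2b-2}$. Under $P$, the coordinates are independent with mean $\rho$. Choose disjoint blocks $B_1,\dots,B_m\subseteq[d]$ of size $b$ uniformly at random. For $1\le i\le b$, let

$$c_i=\frac{(-1)^{i-1}}{i}\binom bi,\qquad Z_{t,i}=\binom bi^{-1}\sum_{S\subseteq B_t,\ |S|=i}\rho^{-i}x^S,\qquad Z_{m+1,i}=1.$$

Multiplying $P$ by $Z_{t,i}$ *plants* a uniformly random $i$-subset of $B_t$, meaning that it sets those coordinates to one. Define

$$h=\sum_{t=1}^m(-1)^t\sum_{i=1}^bc_i\,Z_{t,i}Z_{t+1,i},\qquad \Pr[y=1\mid x]=\tfrac12+\gamma h(x).$$

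Since $\sum_i|c_i|\le2^b$, we have $\mathbb E|h|\le M$ and $\gamma|h|\le M\rho\le\frac12$. Let $h_j$ be $h$ averaged over the coordinates in $B_{j+1},\dots,B_m$. Let $\mathcal D_j$ be the distribution with $h_j$ in place of $h$. It depends only on the first $j$ blocks.

**Lemma 1.** *For $j\ge1$, the function $h-h_j$ depends only on the coordinates in $B_j,\dots,B_m$. It is orthogonal under $P$ to every polynomial of degree at most $b$.*

*Proof.* Put $a_t=\sum_ic_i(Z_{t,i}-1)$ and $g_t=\sum_ic_i(Z_{t,i}-1)(Z_{t+1,i}-1)$. Up to an additive constant,

$$h=\sum_{t=1}^m(-1)^t(g_t+a_t+a_{t+1})=-a_1+\sum_{t<m}(-1)^tg_t.$$

Averaging $g_t$ over $B_{t+1}$ gives zero. Hence $h-h_j=\sum_{j\le t<m}(-1)^tg_t$.

For $U\subseteq B_t$, the planting interpretation gives

$$\mathbb E[(Z_{t,i}-1)x^U]=\sum_{\emptyset\ne U'\subseteq U}\rho^{|U\setminus U'|}(1-\rho)^{|U'|}\binom i{|U'|}\Big/\binom b{|U'|}.$$

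This is a polynomial in $i$ of degree at most $|U|$ that vanishes at zero. So for any $U\subseteq[d]$ of size at most $b$, we have $\mathbb E[g_tx^U]=\sum_ic_i\,\pi(i)$, where $\pi$ has degree at most $b$ and is divisible by $i^2$. Up to sign, this sum is the $b$-th finite difference of $\pi(i)/i$. That polynomial has degree less than $b$, so the sum is zero. □

**Lemma 2.** *Let $g$ be a function of at most $L$ bits that is orthogonal to all polynomials of degree less than $s$. Place its bits at uniformly random distinct positions in a fixed set of $d'\ge d/2$ coordinates. For any fixed $F$ with $|F|\le1$, the average of $|\mathbb E[Fg]|$ over placements is at most $2\theta^s\,\mathbb E|g|$, where $\theta=1/(\rho\sqrt d)\le\rho^b$.*

*Proof.* Expand in the orthonormal basis $\prod_{j\in S}(x_j-\rho)/\sqrt{\rho(1-\rho)}$. A coefficient of $g$ of degree $i$ has size at most $\rho^{-i/2}\mathbb E|g|$. It is paired with the coefficient of $F$ on a uniformly random $i$-set. By Parseval's identity, the latter has average size at most $\binom{d'}i^{-1/2}$. Finally,

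$$\rho^{-i/2}\binom Li\binom{d'}i^{-1/2}\le\Big(\frac{L^2}{\rho d'}\Big)^{i/2}\le\theta^i,$$

because $2L^2\le1/\rho$. Sum over $i\ge s$. □

**Lemma 3.** *Suppose $\mathrm{mc}(p)\le\alpha$, and let $f(x)=\Pr[\,|p(x)-\frac12|\le8\gamma M\,]$. Then*

$$\sum_{i=1}^b\binom bi\,\big|\mathbb E[f\,(Z_{m,i}-1)]\big|\ge\tfrac12.\tag{1}$$

*Proof.* Apply the calibration condition to the whole population on $[0,\frac12)$ and on $(\frac12,1]$. This gives $\mathbb E|p-\frac12|\le2\alpha+\gamma\mathbb E|h|\le2\gamma M$. By Markov's inequality, $\mathbb Ef\ge\frac34$.

Next apply it to the group $x_j$ on the interval defining $f$. This gives $\gamma|\mathbb E[x_jfh]|\le\alpha+8\gamma M\rho$, so $|\mathbb E[x_jfh]|\le9M\rho$. For $\lambda(x)=\sum_t(-1)^t\sum_{j\in B_t}x_j$, it follows that

$$\mathbb E[f\lambda h]\le9LM\rho=\tfrac9{40}.$$

We now evaluate the left side by planting. In the $(t,i)$ term of $h$ with $t<m$, the planted coordinates contribute $(-1)^ti+(-1)^{t+1}i=0$ to $\lambda$. For $t=m$ they contribute $(-1)^mi$. The other coordinates contribute at most $L\rho$ in expected absolute value. Therefore

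$$\mathbb E[f\lambda h]\ge\sum_iic_i\,\mathbb E[fZ_{m,i}]-LM\rho.$$

So $\sum_iic_i\,\mathbb E[fZ_{m,i}]\le\frac14$. Since $\sum_iic_i=1$, $|ic_i|=\binom bi$ and $\mathbb Ef\ge\frac34$, we obtain (1). □

*Proof of Theorem 1.* We compare the real execution with an *ideal* one that uses $\mathcal D_j$ in round $j$. In the ideal execution, the history before round $j$ depends only on $B_1,\dots,B_{j-1}$. Given these blocks and that history, the other blocks are uniformly placed.

For a query $\phi$ determined by that history,

$$\mathcal D(\phi)-\mathcal D_j(\phi)=\gamma\,\mathbb E[(\phi(x,1)-\phi(x,0))(h-h_j)].$$

Since $\mathbb E|h-h_j|\le2M$, Lemmas 1 and 2 give

$$\mathbb E\,|\mathcal D(\phi)-\mathcal D_j(\phi)|\le8\gamma M\theta^b=8M\rho^{b+1}d^{-k}\le d^{-k}/100.\tag{2}$$

*Statistical queries.* The ideal oracle answers $\mathcal D_j(\phi)$ in round $j$. The real oracle gives the same answer whenever it is valid, and the exact answer otherwise. By (2) and Markov's inequality, the executions differ with probability at most $qd^{-k}/(100\tau)\le1/100$.

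*Local protocols.* Fix the analyst's coins. The probability of a history given the records factors as $\prod_i\ell_i(z_i)$, where $\ell_i(z)$ is the probability that user $i$ with record $z$ sends her recorded messages. The records thus remain independent given the history.

Fix a user and a reference record $z_0$, and rescale so that $\ell_i(z_0)=1$. Let $K(u\mid z)$ be the probability that her next message is $u$. Privacy lets us write

$$\ell_i(z)K(u\mid z)=K(u\mid z_0)\,G_u(z),\qquad e^{-\epsilon}\le G_u\le e^\epsilon.$$

In the real execution, her next message has probability proportional to $K(u\mid z_0)\mathcal D(G_u)$. Define the ideal execution by using $K(u\mid z_0)\mathcal D_j(G_u)$ instead, independently across users.

Both normalizing constants are at least $e^{-\epsilon}$. The total variation distance between the two message laws is therefore at most

$$e^\epsilon\sum_uK(u\mid z_0)\,|\mathcal D(G_u)-\mathcal D_j(G_u)|.$$

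By (2), its expectation in the ideal execution is at most $e^{2\epsilon}d^{-k}/100$. Coupling message by message, the executions differ with probability at most $nRe^{2\epsilon}d^{-k}/100\le1/100$.

*The output.* In both cases, $B_m$ is uniformly placed given $B_1,\dots,B_R$ and the ideal output. By Lemma 2 with $s=1$, the left side of (1) has expectation at most $2^b\cdot4\theta\le\rho$. By Lemma 3, the ideal output succeeds with probability at most $2\rho\le1/100$. □

### 3.2 Independent Groups

The exponent in Theorem 1 decays as $k$ grows. For independent groups, some decay is unavoidable.

**Theorem 2.** *Let $r\ge10$ be an integer, and let $\alpha$ be sufficiently small in terms of $r$. Suppose $x$ follows a known product distribution on $\{0,1\}^d$. There is a statistical query algorithm with $O(\alpha^{-12/r})$ rounds that achieves $\mathrm{ece}\le\alpha$ on $C_d$. It makes at most $Fd^{10r^2+1}$ queries of tolerance $1/F$, where $F=\exp(\alpha^{-O(r^2)})$.*

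Complement coordinates so that $\rho_j=\mathbb Ex_j\le\frac12$. This changes the error by a factor of at most two. Write $\chi_S=\prod_{j\in S}(x_j-\rho_j)$ and $\rho(H)=\sum_{j\in H}\rho_j$. Put

$$\zeta=\frac1{\lceil18/\alpha\rceil},\quad \beta=\zeta^{-1/r^2},\quad \Gamma=\beta^r,\quad k=10r^2+1,\quad \tau=\zeta^{12k+22},\quad T=\lceil\Gamma^{12}\rceil.$$

Since $\alpha$ is small, $\beta$ exceeds any power of $\log(1/\zeta)$ that we need. For predictors with values in $V=\{0,\zeta,\dots,1\}$, define

$$\mathrm{Err}(p)=\sum_{v\in V}\max_{c\in C_d}\big|\mathbb E[c(x)\mathbf 1(p=v)(y-v)]\big|\ \ge\ \mathrm{ece}(p).$$

Algorithm 1 — Growing the set of relevant attributes

```
A_0 := empty set
for t = 0, ..., T-1:                                (one round each)
    for each S disjoint from A_t with 1 <= |S| <= k:
        estimate I_t(S) = E|E[y χ_S | x on A_t]| to within τ/4
    A_{t+1} := A_t plus every S whose estimate is at least 3τ/4
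for each assignment z to A_T and each group c:      (one round)
    estimate E[1(x = z on A_T) c(x) y] to within ζ 2^(-|A_T|)
return the V-valued predictor that depends only on A_T
    and has the least estimated Err
```

Each $I_t(S)$ is estimated with one query per assignment to $A_t$. Bessel's inequality gives $\sum_SI_t(S)^2\le1$, so each round adds at most $4k/\tau^2$ coordinates. The query and tolerance bounds follow.

The last step is a linear program, and it estimates $\mathrm{Err}$ to within $\zeta$. It remains to show that some predictor depending only on $x_{A_T}$ has $\mathrm{Err}\le7\zeta$.

**Duality.** Let $\|G\|$ be the sum of the absolute coefficients of a polynomial $G$. By the minimax theorem, it suffices to fix affine functions $\lambda_v$ with $\|\lambda_v\|\le1$, one for each $v\in V$, and find such a predictor with

$$\mathbb E[\lambda_{p}(x)(y-p)]\le7\zeta.$$

In each $\lambda_v$, replace $x_j$ by $\rho_j$ whenever its coefficient has size less than $\zeta^4$. This changes $\lambda_v$ by at most $\zeta^2$ in $L_2$, and the objective by at most $2\zeta$. Our target is now $5\zeta$. The remaining coordinates form a set $J$ with $|J|+1\le\zeta^{-6}$.

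Collect the correlations that the algorithm ignored in the function

$$\mathcal E(x)=(|J|+1)^k\sum_{t<T}\sum_S\big|\mathbb E[y\chi_S\mid x_{A_t}]\big|,$$

where $S\subseteq J\setminus A_t$, $|S|\le k$ and $S\not\subseteq A_{t+1}$. Each such $S$ has $I_t(S)\le\tau$, so $\mathbb E\,\mathcal E\le\zeta^{20}$.

A *cell at time $t$* is a subcube $Q$ obtained by fixing $x_{A_t}$ and setting $x_H=0$, where $H\subseteq J\setminus A_t$ and $\rho(H)\le1/\beta$. We call $H$ its *mask*. Its *children* are obtained by also fixing $x_{A_{t+1}}$. Let $\mathbb E_Q$ denote expectation given $Q$, and put

$$\mu(Q)=\mathbb E_Q\,y,\qquad a(Q)=\mathbb E_Q|\mu(\text{child})-\mu(Q)|.$$

The next lemma says that $a(Q)$ controls every simple test on $Q$.

**Lemma 4.** *Let $Q$ be a cell at time $t<T$ with mask $H$. Let $H'\subseteq J$ consist of coordinates free on $Q$, with $\rho(H\cup H')\le1/\beta$. Let $G=\mathbf 1(x_{H'}=0)\,G_0$, where $G_0$ has degree at most two in $x_J$ and $\|G_0\|\le2$. Put $\bar G=\mathbb E_Q[G\mid x_{A_{t+1}}]$. Then for every $\Lambda>0$,*

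$$|\mathbb E_Q[(G-\bar G)y]|=O(\zeta^{10}+\mathbb E_Q\mathcal E),\tag{3}$$

$$|\mathrm{Cov}_Q(G,y)|\le\Lambda\,a(Q)+O\big(\zeta^{10}+\mathbb E_Q\mathcal E+\Pr\nolimits_Q[|G|>\Lambda]\big).\tag{4}$$

*Proof.* Condition only on $x_{A_t}$, and put $y'=y-\mathbb E[y\mid x_{A_{t+1}}]$. Let $U\subseteq J$ have size at most $k$. Expanding $x^U$ in the $\chi_S$ gives $|\mathbb E[x^Uy']|\le(|J|+1)^{-k}\,\mathbb E_Q\mathcal E$.

Truncate the inclusion–exclusion formula for $\mathbf 1(x_{H\cup H'}=0)$ at degree $k-2$. The result has at most $(|J|+1)^k$ terms. By the Bonferroni inequalities, its $L_1$ error is at most $\beta^{-(k-1)}=\zeta^{10}$. Hence

$$\mathbb E[\mathbf 1(x_H=0)\,Gy']=O(\zeta^{10}+\mathbb E_Q\mathcal E).$$

The same holds for $\bar G$, which has the same form as $G$. On $Q$, the difference $G-\bar G$ is orthogonal to functions of $x_{A_{t+1}}$, and so to $y-y'$. Dividing by $\Pr[x_H=0]\ge\frac12$ gives (3).

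For (4), note that $\mathrm{Cov}_Q(\bar G,y)=\mathbb E_Q[\bar G\,(\mu(\text{child})-\mu(Q))]$ and $|\bar G|\le\Lambda+2\Pr[|G|>\Lambda\mid\text{child}]$. □

**Lemma 5.** *Let $X_0,X_1,\dots$ be a martingale in $[-1,1]$, and let $N\ge1$. For some $t=O(N^2\log^2(1/\zeta))$,*

$$\mathbb E|X_{t+1}-X_t|\le(\mathbb E|X_t|+\zeta)/N.$$

*Proof.* The sequence $\mathbb E|X_t|+\zeta$ is nondecreasing and lies in $[\zeta,2]$. Consider $\lceil\log_2(2/\zeta)\rceil$ consecutive stretches of length $\lceil24N^2\ln(1+1/\zeta)\rceil$. On one of them the sequence at most doubles. Let $s$ be its value at the end of that stretch.

Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(u)=1/(s+|u|)$. Then $0\le\Phi(u)\le|u|\ln(1+1/\zeta)$ on $[-1,1]$. Within the stretch, Cauchy–Schwarz and Taylor's theorem give

$$(\mathbb E|X_{t+1}-X_t|)^2\le3s\,\mathbb E\frac{(X_{t+1}-X_t)^2}{s+|X_t|+|X_{t+1}|}\le6s\,\mathbb E[\Phi(X_{t+1})-\Phi(X_t)].$$

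The right sides sum to at most $6s^2\ln(1+1/\zeta)$. So some step has $\mathbb E|X_{t+1}-X_t|\le s/(2N)$, which suffices. □

We build the predictor from *pieces* $(f,v)$, where $0\le f(x)\le1$ and $v\in V$. The *mass* of a piece is $\mathbb Ef$. Call a piece *good* if

$$\mathbb E[f\lambda_v\,(y-v)]\le3\zeta\,\mathbb Ef+\zeta^{-10}\,\mathbb E[f\mathcal E].$$

Put $N=\beta^{16}\Gamma$ and $W=\lceil\beta^{33}\Gamma^2\rceil$, so that Lemma 5 gives a time less than $W$.

**Lemma 6.** *Fix $t^*\le T$. Let $Q$ be a cell at time $t<t^*$ with mask $H\subseteq A_{t^*}$. Suppose $a(Q)\le\delta$, where $\delta\ge\zeta$.*

*(a) If $\delta=\zeta$, then $(\mathbf 1_Q,v)$ is good for some $v$.*

*(b) If $t+2W<t^*$ and $\rho(H)\le(r-1)/(r\beta)$, then one of the following holds.*

- *There is a good piece supported in $Q$ with mass at least $\Pr[Q]/8$.*
- *There are disjoint cells in $Q$, at times at most $t+2W$, with total probability at least $\beta^{-6}\Pr[Q]$. Each has $a\le\delta/\Gamma$, and its mask has $\rho$ at most $\rho(H)+1/(r\beta)$.*

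*These pieces and cells depend only on $x_{A_{t^*}}$.*

*Proof.* Let $v$ be a grid point nearest to $\mu(Q)$. If $\mathbb E_Q\mathcal E>\zeta^{10}$, then $(\mathbf 1_Q,v)$ is good because $|\lambda_v|\le1$. Assume otherwise. Part (a) is then (4) with $G=\lambda_v$ and $\Lambda=1$.

For (b), put $\lambda=\mathbb E[\lambda_v\mid x_{A_{t^*}}]$. We work with $\lambda$ and return to $\lambda_v$ at the end.

*Step 1: remove heavy tails.* Call a coordinate of $\lambda$ that is free on $Q$ *early* if it lies in $A_{t+W}$, and *late* otherwise. Split each of these two parts into $O(\log(1/\zeta))$ classes by the dyadic size of the coefficient. Let $H'$ be the union of the classes with $\rho\le\beta^{-2}$. Then $\rho(H')\le1/(r\beta)$.

Let $Q_0=Q\cap\{x_{H'}=0\}$. It has at least half the probability of $Q$. From now on, probabilities and expectations are conditional on $Q_0$.

If a part has standard deviation $\sigma$, then each of its remaining coefficients has size at most $3\beta\sigma$. By Bernstein's inequality, the part deviates from its mean by more than $\beta^2\sigma$ with probability at most $2e^{-\beta/4}\le\zeta^{10}$.

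Put $\nu^2=\mathbb E\lambda^2$ and $\Lambda=2\beta^2\nu$. Then $\Pr[|\lambda|>\Lambda]\le2\zeta^{10}$. If $\nu\le\zeta$, take $f=\mathbf 1_{Q_0}$, for which $\mathbb E[f\lambda(y-v)]\le\zeta$. Otherwise, apply (4) on $Q$ to $\mathbf 1(x_{H'}=0)\lambda$, and use $|\mu(Q)-v|\le\delta$. This gives

$$\mathbb E[\lambda(y-v)]\le5\Lambda\delta.\tag{5}$$

*Step 2: find cells where $\lambda$ stays large.* We claim there is a family $\mathcal U$ of disjoint cells, at time $t$ or $t+W$, with total probability at least $\beta^{-5}$ and the following property. For each $U\in\mathcal U$ and each depth less than $W$, all but an $O(\zeta^{10})$ fraction of the descendants $Q'$ of $U$ at that depth satisfy

$$\mathbb E_{Q'}\lambda^2\ge\beta^{-9}\Lambda^2.\tag{6}$$

Let $\sigma$ be the standard deviation of the late part. If $\sigma\ge\nu/(4\beta^2)$, take $\mathcal U=\{Q_0\}$. The late coordinates remain free in these descendants, so $\mathbb E_{Q'}\lambda^2\ge\sigma^2$, which gives (6).

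Otherwise, put $\bar\lambda=\mathbb E[\lambda\mid x_{A_{t+W}}]$. Then $\mathbb E\bar\lambda^2\ge\frac{15}{16}\nu^2$ and $\Pr[|\bar\lambda|>\Lambda]\le\zeta^{10}$. Hence

$$\Pr[|\bar\lambda|\ge\nu/2]\ge\nu^2/(2\Lambda^2)\ge\beta^{-5}.$$

Let $\mathcal U$ consist of the cells at time $t+W$ where $|\bar\lambda|\ge\nu/2$. On each of them, $|\lambda|\ge\nu/4$ except with probability $\zeta^{10}$. Markov's inequality gives the claim.

*Step 3: cancel the bias or shrink it.* In each $U\in\mathcal U$, apply Lemma 5 to the martingale $\mu(\cdot)-v$ along descendants. Collect the descendants $Q'$ at the resulting times, and put

$$\Sigma=\sum_{Q'}\Pr[Q']\,|\mu(Q')-v|,\qquad \Sigma'=\sum_{Q'}\Pr[Q']\,a(Q')\le(\Sigma+\zeta)/N.$$

Suppose $\Sigma<\beta^{10}\delta$. Then $\Sigma'\le2\beta^{-6}\delta/\Gamma$. By Markov's inequality, the cells with $a(Q')\le\delta/\Gamma$ have total probability at least $\beta^{-5}-2\beta^{-6}$. This gives the second alternative.

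Suppose instead that $\Sigma\ge\beta^{10}\delta$. Let $g=\operatorname{sign}(\mu(Q')-v)\,\lambda/\Lambda$ on each $Q'$, and $g=0$ elsewhere. Apply (4) on each $Q'$ to $\lambda^2$ with bound $\Lambda^2$, and use (6). This gives

$$\mathbb E[g\lambda(y-v)]\ge\Lambda(\beta^{-9}\Sigma-\Sigma')-O(\zeta^9)\ge10\Lambda\delta-O(\zeta^9).$$

Clipping $g$ to $[-1,1]$ changes it by $O(\zeta^9)$ in $L_1$. With $g$ clipped, put $f=(2-g)/4$ on $Q_0$ and $f=0$ elsewhere. Then $f\ge\frac14$ on $Q_0$, and (5) gives $\mathbb E[f\lambda(y-v)]\le O(\zeta^9)$.

*Step 4: return to $\lambda_v$.* The difference $\lambda_v-\lambda$ is a centered function of coordinates outside $A_{t^*}$. So $\bar G=0$ for $G=\lambda_v-\lambda$ and for $G=\lambda(\lambda_v-\lambda)$, on every cell used above. By (3), both choices of $f$ satisfy $\mathbb E[f(\lambda_v-\lambda)(y-v)]=O(\zeta^9)$. Hence $(f,v)$ is good. □

*Proof of Theorem 2.* Divide time into phases of length $2rW+1$. Consider a phase from $t_0$ to $t^*$, and a cell at time $t_0$ with empty mask. Start with $\delta=1$ and apply Lemma 6(b) recursively. After $r$ applications, $\delta=\Gamma^{-r}=\zeta$, and part (a) applies. We obtain good pieces with disjoint supports, whose total mass is at least a fraction $\beta^{-6r}/8=\Gamma^{-6}/8$ of the cell.

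Let $w(x)$ be the probability that $x$ has no score yet at the start of the phase. It depends only on $x_{A_{t_0}}$. For each piece $(f,v)$, assign score $v$ with probability $w(x)f(x)$. Since $w$ is constant on the starting cell, $(wf,v)$ is good. The new $w$ depends only on $x_{A_{t^*}}$.

After $\lceil8\Gamma^6\ln(1/\zeta)\rceil$ phases, $\mathbb Ew\le\zeta$. Give the remainder any score. These phases fit in $T$ rounds because $\beta^{33}\le\Gamma^{3.3}$. The objective is at most $3\zeta+\zeta^{-10}\mathbb E\,\mathcal E+\zeta\le5\zeta$, as required. □

### 3.3 Accelerated Post-processing

The count of $1/\alpha$ updates in [7] assumes that the update sizes sum to at most one. The usual potential argument bounds only the sum of their squares. A different algorithm does reach that count, measured in rounds and up to a logarithmic factor.

**Theorem 3.** *Let $C$ be any finite collection of groups, $p_0$ any deterministic predictor, and $\alpha\le\frac12$. There is a statistical query algorithm with $O(\alpha^{-1}\sqrt{\log(|C|/\alpha)})$ rounds whose output has $\mathrm{mc}\le\alpha$ and squared loss at most $\alpha$ above that of $p_0$. Each round makes $O(|C|/\alpha)$ queries of tolerance $\alpha/16$. With $O(\alpha^{-1}\sqrt{\alpha^{-1}+\log|C|})$ rounds and tolerance $\Theta(\alpha^2)$, it achieves $\mathrm{ece}\le\alpha$.*

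We combine optimistic game dynamics [18, 19] with fixed-point forecasts [8, 14]. Haghtalab, Jordan and Zhao [9] observed experimentally that optimism helps multicalibration.

Let $K=\lceil4/\alpha\rceil$ and $V=\{0,1/K,\dots,1\}$. Our *tests* $\phi(x,v)$ are $p_0(x)-v$ and $\pm c(x)\mathbf 1(v\le a)$, for $c\in C$ and $a\in V$. Let $N$ be their number, and put $\eta=(2\ln N)^{-1/2}$. For a distribution $w_t$ on tests, let $\lambda_t=\sum_\phi w_t(\phi)\phi$, extended from $V$ to $[0,1]$ by linear interpolation. Let $\Pi$ clip to $[0,1]$.

Algorithm 2 — Accelerated multicalibration

```
u_0 := p_0;  w_0 := uniform
for t = 1, ..., T:
    z_t(x) := least solution z of  z = Π(u_{t-1}(x) + η λ_{t-1}(x, z))
    v_t(x) := unbiased rounding of z_t(x) to adjacent points of V
    F_t(φ) := oracle estimate of E[φ(x, v_t)(y - v_t)], for every φ
    w_t(φ) := w_{t-1}(φ) exp(F_t(φ)/η), normalized
    u_t(x) := Π(u_{t-1}(x) + η λ_t(x, z_t(x)))
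return p, which outputs v_t(x) for a uniformly random t
```

*Proof of Theorem 3.* The solution $z_t(x)$ exists by continuity. Fix $(x,y)$, and abbreviate $u=u_{t-1}$, $u'=u_t$, $z=z_t$, $g=\lambda_t(x,z)$ and $\hat g=\lambda_{t-1}(x,z)$. The two clippings give

$$2\eta g(y-u')\le(y-u)^2-(y-u')^2-(u'-u)^2,$$

$$2\eta\hat g(u'-z)\le(u'-u)^2-(u'-z)^2-(z-u)^2.$$

Also $2\eta(g-\hat g)(u'-z)\le\eta^2\Delta_t^2+(u'-z)^2$, where $\Delta_t=\|w_t-w_{t-1}\|_1$. Add these three inequalities and sum over $t$. Rounding costs at most $1/(2K)$ per round, so

$$\sum_t\mathbb E[\lambda_t(x,v_t)(y-v_t)]\le\frac1{2\eta}+\frac\eta2\sum_t\Delta_t^2+\frac T{2K}.$$

The weight update gives, for every test $\phi$,

$$F_t(\phi)-\langle w_t,F_t\rangle=\eta\ln\frac{w_t(\phi)}{w_{t-1}(\phi)}-\eta\,\mathrm{KL}(w_t\|w_{t-1}).$$

By Pinsker's inequality, these terms sum to at most $\eta\ln N-\frac\eta2\sum_t\Delta_t^2$. The $\Delta_t$ terms in the two bounds cancel. With tolerance $\tau$, we obtain

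$$\mathbb E[\phi(x,p)(y-p)]\le\frac{\sqrt{2\ln N}}T+\frac1{2K}+2\tau.$$

This is at most $\alpha/2$ for $T=\lceil4\sqrt{2\ln N}/\alpha\rceil$ and $\tau=\alpha/16$. An interval is a prefix or a difference of two prefixes, so $\mathrm{mc}(p)\le\alpha$. The loss bound follows from $(y-p)^2\le(y-p_0)^2+2(p_0-p)(y-p)$.

For $\mathrm{ece}$, replace the prefix tests by $c(x)\sigma(v)$ with $\sigma\in\{\pm1\}^V$. Then $\ln N=O(K+\log|C|)$. One query of tolerance $\tau/(K+1)$ for each group and score estimates all of these tests. □

## 4 Evaluation

We compare the bounds analytically. Fix $\epsilon\in(0,1]$ and a sufficiently large integer $k$, and let $\alpha$ be small.

| Protected | Groups | Users | Rounds |
|---|---|---|---|
| Labels | Any $d$ groups | $\mathrm{poly}(d,1/\alpha)$ | $1$ |
| Whole records | Any $d$ groups | $\mathrm{poly}(d,1/\alpha)$ | $\tilde O(\alpha^{-1})$ for mc, $\tilde O(\alpha^{-3/2})$ for ece |
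| Whole records | Independent, known distribution, $d\ge1/\alpha$ | $d^k$ | at least $\alpha^{-\Omega(1/k)}$ |
| Whole records | Independent, known distribution | $e^{\mathrm{poly}(1/\alpha)}d^k$ | at most $\alpha^{-O(1/\sqrt k)}$ |

For the first row, each user publishes $x$ and a randomized response to $y$. The analyst can then form an unbiased estimate of any $\phi(x,y)$, of size $O(1/\epsilon)$. She runs Algorithm 2 offline, using a fresh set of reports for each query. The other rows follow from Theorems 3, 1 and 2, using the simulation in Section 2.1 for the upper bounds. For the last row, take $r=\lfloor\sqrt{(k-2)/10}\rfloor$.

Theorem 1 has three further consequences.

- Taking $d=\lceil1/\alpha\rceil$ shows that $(d/\alpha)^c$ users require $\alpha^{-\Omega(1/c)}$ rounds, for every constant $c\ge1$.
- Taking $k$ to be a small multiple of $\sqrt{\log(1/\alpha)}$ shows that $\mathrm{polylog}(1/\alpha)$ rounds require $d^{\Omega(\sqrt{\log(1/\alpha)})}$ users when $d\ge1/\alpha$.
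- Replacing $k$ by $k+1$ and letting $d$ grow absorbs any factor depending only on $\alpha$. The last two rows therefore bound the same quantity from both sides.

The lower bound comes from conditioning on groups and scores together. Calibration on the whole population takes one round, since a constant predictor suffices. With a known feature distribution, making the average score correct on every group also takes one round: estimate each $\mathbb E[c(x)y]$ and choose any predictor that matches the estimates.

## 5 Conclusion

Protecting features as well as labels raises the cost of locally private multicalibration from one round to polynomially many, given constant $\epsilon$ and polynomially many users. For independent groups with a known distribution and $O_\alpha(d^k)$ users, the optimal number of rounds lies between $\alpha^{-\Omega(1/k)}$ and $\alpha^{-O(1/\sqrt k)}$.

We have not closed that gap. We also do not know whether Theorem 2 holds for dependent groups, or with polynomial dependence on $1/\alpha$. Our lower bound covers pure local privacy and statistical query oracles, and does not apply to a curator with unrestricted access to the records.
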